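\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thma}{Theorem \ref{thm-iter}}
\newtheorem*{thmb}{Theorem \ref{thm-fat}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Elementary Proofs for Classification\\ with Generative Prior Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two guarantees that Epshteyn and
DeJong (2006) state for support vector machines constrained by a generative
prior. The first says that accumulation points of their training algorithm have
no feasible descent directions. We derive it from the equality case of the
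triangle inequality, without Lagrange multipliers, continuity of point-to-set
maps, Zangwill's theorem, or a constraint qualification. The second bounds the
fat-shattering dimension of the constrained classifier. Its constant is incorrect
as printed. We correct it and prove the bound under weaker hypotheses by placing
all admissible weight vectors in one small ball.
\end{abstract}

\section{Introduction}

When labeled examples are scarce, a classifier has to rely on what is known about
the domain in advance. Such knowledge is often easiest to express generatively,
as a guess about where each class is centered. Epshteyn and DeJong (2006),
henceforth ED, showed how a support vector machine can use a guess of this kind.
Their algorithm alternates between fitting a hyperplane to the data and the
current class means, and moving the means within the region the prior allows.

Two theorems support the method. ED's Theorem 4.2 describes the accumulation
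points of the algorithm. Its proof goes through seven auxiliary statements, which
cover the Karush--Kuhn--Tucker (KKT) conditions, Hausdorff continuity of feasible
regions, and the convergence theorem of Zangwill (1969). ED's Theorem 6.2 bounds
the fat-shattering dimension. Its proof uses three propositions about angles and
two lemmas from the large-margin literature.

In this work, we prove both results directly. For the first, suppose that some
other hyperplane is at least as good as the limiting one. Their midpoint is then
better than every iterate, so it was never feasible. By the triangle inequality,
this can only happen if the two hyperplanes coincide. For the second, the prior
confines the weight vector to a small ball, and one average over labelings
removes both the center of the ball and the witnesses of the shattering.

Section 2 fixes notation. Section 3 states the convergence theorem and shows that
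two natural strengthenings of it fail. Section 4 states the generalization bound
and explains the corrections it needs. Earlier work is discussed in Section 5,
and Section 6 concludes. The two main proofs are in Appendices A and B.

\section{Preliminaries}

We are given $m\geq1$ points $x_j\in\mathbb{R}^n$ with labels $y_j\in\{-1,1\}$.
The classes $i=1,2$ carry the labels $s_1=-1$ and $s_2=1$. The prior consists of
vectors $t_i$, positive definite matrices $\Sigma_i,\Omega_i$, and constants
$\beta,\varphi\geq0$. For a hyperplane $z=(w,b)$ and a pair of means
$\mu=(\mu_1,\mu_2)$, define
\begin{align*}
h(z)&=\min_j\, y_j(w^Tx_j+b), &
g_i(z,\mu)&=s_i(w^T\mu_i+b)-\beta\norm{\Sigma_i^{1/2}w}.
\end{align*}
These functions are continuous, and they are concave and positively homogeneous
in $z$. The admissible hyperplanes and means form the sets
\begin{align*}
U(\mu)&=\{z: h(z)\geq1,\ g_1(z,\mu)\geq0,\ g_2(z,\mu)\geq0\},\\
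V_i&=\{\nu:\norm{\Omega_i^{-1/2}(\nu-t_i)}\leq\varphi\}.
\end{align*}
Every $z\in U(\mu)$ satisfies
\begin{equation}\label{eq-bias}
w^T\mu_1\leq-b\leq w^T\mu_2 .
\end{equation}
In particular $w\neq0$, since otherwise $b=0$ and $h(z)=0$. Hence $g_i\geq0$ is
equivalent to the constraint
$s_i(w^T\mu_i+b)/\norm{\Sigma_i^{1/2}w}\geq\beta$ written by ED.

We will use strict convexity of the Euclidean norm in three familiar forms:
\begin{enumerate}
\item If $p,q\neq0$ and $\norm{p+q}=\norm{p}+\norm{q}$, then $p=cq$ for some $c>0$.
\item The midpoint of two distinct vectors of norm at most $L$ has norm less than $L$.
\item A nonzero linear function has exactly one maximizer on an ellipsoid.
\end{enumerate}

\section{Generative Prior via Alternating Optimization}

The training problem, (4.5)--(4.9) in ED, is
\begin{equation}\label{eq-prog}
\min_{z,\mu}\ \norm{w}\quad\text{s.t.}\quad \mu\in V_1\times V_2,\quad z\in U(\mu).
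\end{equation}
Starting from any $\mu^{(0)}\in V_1\times V_2$ with $U(\mu^{(0)})\neq\emptyset$,
the algorithm performs two steps for $k=0,1,\dots$:

\medskip
Step 1. Choose $z^{(k)}$ to minimize $\norm{w}$ over $U(\mu^{(k)})$.

Step 2. For $i=1,2$, choose $\mu_i^{(k+1)}$ to maximize $s_i(w^{(k)})^T\nu$ over
$\nu\in V_i$.
\medskip

\noindent
ED write Step 2 as a single program, which separates into these two. The minimum
in Step 1 is attained because \eqref{eq-bias} makes the sublevel sets compact.
We begin with ED's observation that the objective converges.

\begin{thm}\label{thm-obj}
For all $k$, $z^{(k)}\in U(\mu^{(k+1)})$. Consequently $\norm{w^{(k)}}$ is
nonincreasing and has a limit $L$.
\end{thm}
\begin{proof}
Step 2 cannot decrease $g_i(z^{(k)},\cdot)$, so $z^{(k)}$ is a candidate in the
next Step 1.
\end{proof}

Following ED's explanation after their Theorem 4.2, a feasible point \emph{has no
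feasible descent directions} if, along each fixed direction, every sufficiently
short step is either infeasible or does not lower the objective. The next
statement is their theorem. It makes explicit the condition $\beta>0$, which is
implicit in their derivation of the cone constraints, where they divide by $\beta$.

\begin{thm}\label{thm-iter}
Let $\beta>0$. Every accumulation point $(z^*,\mu^*)$ of the sequence
$(z^{(k)},\mu^{(k)})$ is feasible for \eqref{eq-prog} and has no feasible descent
directions.
\end{thm}
\begin{proof}
The proof is given in Appendix \ref{app-conv}.
\end{proof}

The rest of this section is not needed for the proof. It shows that $\beta>0$
cannot be dropped and that straight steps cannot be replaced by curves. In both
examples $n=2$, $\Sigma_i=\Omega_i=I$, and $\varphi=1$.

\begin{exmp}
Let $\beta=0$ and $t_1=-t_2=(1,0)$, and give the points $\pm(1,-1)$ the labels
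$\pm1$. Write $u_\theta=(\cos\theta,\sin\theta)$ and start from
$\mu_2=-\mu_1=t_2+u_\theta$ with $0<\theta<\pi/2$. The constraints are
$w_1-w_2\geq1+|b|$ and $w^T\mu_2\geq|b|$, and $\mu_2$ is a positive multiple of
$u_{(\theta+\pi)/2}$. Step 1 therefore returns $b=0$ and a positive multiple of
$u_{\theta/2}$, and Step 2 halves $\theta$. The iterates converge to $w=(1,0)$,
$b=0$, $\mu_1=\mu_2=0$. From this point, moving $w$ in the direction $(-1,-1)$
keeps it feasible and lowers $\norm{w}$.
\end{exmp}

\begin{exmp}\label{ex-curve}
Let $\beta=1$ and $t_1=t_2=0$, and give the points $\pm(1,1)$ the labels $\pm1$.
Start from $\mu_2=-\mu_1=(1,0)$. The cone constraints read $w_1-|b|\geq\norm{w}$,
so Step 1 returns $w=(1,0)$, $b=0$, and Step 2 leaves the means in place.
However, the smooth curve $w=(1-\varepsilon,\varepsilon)$, $b=0$,
$\mu_2=-\mu_1=w/\norm{w}$ is feasible, and along it $\norm{w}$ has derivative
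$-1$ at $\varepsilon=0$. The limit is thus neither a local minimum nor a KKT
point.
\end{exmp}

ED's argument passes through the claim that such limits are KKT points (their
Theorem A.4). Example \ref{ex-curve} shows that this claim needs an additional
hypothesis. Proposition \ref{prop-kkt} supplies one.

\section{Generalization Performance}

How much capacity does the prior remove from a large-margin classifier? ED answer
this question in terms of the following standard notion.

\begin{defn}
Let $\gamma>0$. A class $F$ of real functions \emph{$\gamma$-shatters}
$S=\{x^1,\dots,x^N\}$ if there are witnesses $a_1,\dots,a_N\in\mathbb{R}$ such
that every $\sigma\in\{-1,1\}^N$ admits $f_\sigma\in F$ with
$\sigma_j(f_\sigma(x^j)-a_j)\geq\gamma$ for all $j$. The \emph{fat-shattering
dimension} of $F$ at scale $\gamma$ is the largest size of such a set.
\end{defn}

Fix nonempty sets $M_i\subseteq V_i$ of permitted means. On the ball
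$\norm{x}\leq R$, consider the class
\begin{equation}\label{eq-class}
F=\bigl\{x\mapsto w^Tx:\ \norm{w}=1,\ \
s_iw^T\mu_i\geq\beta\norm{\Sigma_i^{1/2}w}\text{ for some }\mu_i\in M_i,\ i=1,2\bigr\}.
\end{equation}
ED's class (6.1) can be read with the means fixed or with the means free. These
are the cases $M_i=\{\mu_i\}$ and $M_i=V_i$. Let $\lambda_{\min}$ and
$\lambda_{\max}$ denote extreme eigenvalues, and put
$r_i=\varphi\lambda_{\max}(\Omega_i^{1/2})$, so that $V_i$ lies within distance
$r_i$ of $t_i$.

\begin{thm}\label{thm-fat}
Let $1/\sqrt2\leq\alpha\leq1$. Suppose that, for at least one $i$, we have
$t_i\neq0$ and
\begin{equation}\label{eq-hyp}
\alpha\norm{\mu_i}\leq\beta\lambda_{\min}(\Sigma_i^{1/2})\ \text{ for all }\mu_i\in M_i,
\qquad r_i^2\leq(1-\alpha^2)\norm{t_i}^2 .
\end{equation}
Then every set $S$ that is $\gamma$-shattered by $F$ satisfies
$|S|\leq4R^2\alpha^2(1-\alpha^2)/\gamma^2$.
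\end{thm}
\begin{proof}
The proof is given in Appendix \ref{app-gen}.
\end{proof}

Up to two corrections explained below, ED's Theorem 6.2 is the same bound with
$\alpha$ equal to the larger of the two numbers
\begin{equation}\label{eq-alpha}
\min\left(\frac{\beta\lambda_{\min}(\Sigma_i^{1/2})}{\norm{\mu_i}},\
\frac{\norm{t_i}^2-r_i^2}{\norm{t_i}\,(r_i^2+\norm{t_i})}\right),\qquad i=1,2,
\end{equation}
both of which are assumed to be at least $1/\sqrt2$. (If the means are free,
$\norm{\mu_i}$ stands for its supremum over $M_i$, as their proof requires.)
Theorem \ref{thm-fat} contains this statement. For the maximizing $i$, the first
entry of \eqref{eq-alpha} gives the first condition in \eqref{eq-hyp}, and the
second entry gives $\alpha^2\leq\alpha\leq1-r_i^2/\norm{t_i}^2$. The same holds
if the denominator has $r_i$ in place of $r_i^2$, as in their Proposition B.3.
Nothing has to be assumed about the other class.

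The printed statement is false without the corrections, which are as follows.
\begin{enumerate}
\item ED use the eigenvalues of $\Sigma$ and $\Omega$ where \eqref{eq-alpha} has
those of their square roots. For $\beta>0$, replacing
$(\Sigma_i,\beta,\Omega_i,\varphi)$ by
$(c^2\Sigma_i,\beta/c,c^{-2}\Omega_i,c\varphi)$ leaves $F$ unchanged, but sends
the printed $\alpha$ to $1$ and the printed bound to $0$ as $c\to\infty$. Yet any
class with two distinct functions $\gamma$-shatters a point for some $\gamma>0$.
\item ED print $\Sigma_1$ for both classes, although their equation (B.1) pairs
$\mu_2$ with $\Sigma_2$. Take a unit vector $e\in\mathbb{R}^2$ and let
$\varphi=0$, $\beta=1$, $\Sigma_1=I$, $\Sigma_2=I/2$, $t_1=-\sqrt2\,e$, $t_2=e$.
Using $\Sigma_1$ twice gives the bound $0$, while $F$ contains every unit $w$
with $w^Te\geq1/\sqrt2$.
\end{enumerate}

\section{Related Work}

Both theorems are due to ED, and we know of no other proof of either. Several
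ingredients of our arguments, however, are well established.

Maximizing $g_i$ over the mean gives
$s_i(w^Tt_i+b)+\varphi\norm{\Omega_i^{1/2}w}-\beta\norm{\Sigma_i^{1/2}w}$, and
Step 2 linearizes the middle term. The algorithm is therefore a constrained form
of the concave-convex procedure (Yuille \& Rangarajan, 2003), which Sriperumbudur
and Lanckriet (2009) also analyze through Zangwill's theorem. Closest to our
approach are the direct analyses of sequential convex approximation by Beck,
Ben-Tal, and Tetruashvili (2010), Lu (2012), and Pang, Razaviyayn, and Alvarado
(2017). The plan of showing that an accumulation point solves its own convex
subproblem comes from that literature; see in particular Lu's Theorem 3.4. Those
results are far more general than ours, but they assume a regularity or
Slater-type condition at the limit. No such condition holds in Example
\ref{ex-curve}, so they do not imply Theorem \ref{thm-iter}. Our midpoint
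argument uses the curvature and homogeneity of the cone constraints instead.

Bounding shattered sets by averaging over signs is also standard (Gurvits, 1997;
Bartlett \& Shawe-Taylor, 1999; Mendelson \& Schechtman, 2004). Epshteyn and
DeJong (2005) study the capacity of classifiers whose normal has limited freedom
to rotate, and the spherical cap $w^Tv\geq2\alpha^2-1$ in Appendix \ref{app-gen}
is the one in ED's Proposition B.3. We reach this cap without trigonometry, and
we use its enclosing ball where they use its diameter. Tulabandhula and Rudin
(2014) likewise enclose constrained classes in ellipsoids to bound their
Rademacher complexity.

\section{Conclusions and Future Work}

Both guarantees for the generative/discriminative classifier follow from
elementary Euclidean geometry. The direct proofs also show which hypotheses
matter. Convergence needs $\beta>0$ but no constraint qualification, and the
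capacity bound needs a confident prior for only one of the two classes.

Like ED's theorem, our convergence result concerns the hard-margin program and
describes accumulation points only. It would be useful to have an equally direct
treatment of the program with slack variables, and to know when the whole
sequence of iterates converges.

\appendix

\section{Convergence of the Alternating Algorithm}\label{app-conv}

\begin{thma}
Let $\beta>0$. Every accumulation point $(z^*,\mu^*)$ of the sequence
$(z^{(k)},\mu^{(k)})$ is feasible for \eqref{eq-prog} and has no feasible descent
directions.
\end{thma}
\begin{proof}
The iterates are bounded by Theorem \ref{thm-obj} and \eqref{eq-bias}, so along
some subsequence $(z^{(k-1)},z^{(k)},\mu^{(k)})\to(z',z^*,\mu^*)$. By Theorem
\ref{thm-obj} and continuity, $\mu_i^*\in V_i$, both $z'$ and $z^*$ lie in
$U(\mu^*)$, and $\norm{w'}=\norm{w^*}=L>0$. Since
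$z^{(k)}/h(z^{(k)})\in U(\mu^{(k)})$, minimality gives $h(z^{(k)})=1$, and so
$h(z^*)=1$.

\medskip\noindent
\emph{1. If $z\in U(\mu^*)$ and $\norm{w}\leq L$, then $w=w^*$.}
Suppose $w\neq w^*$. The midpoint $\bar z=(z+z^*)/2$ has $\norm{\bar w}<L$, so it
belongs to no $U(\mu^{(k)})$. As $h(\bar z)\geq1$, this means that
$\min_ig_i(\bar z,\mu^{(k)})<0$ for all $k$. In the limit, for some $i$,
\[
0\geq2g_i(\bar z,\mu^*)=g_i(z,\mu^*)+g_i(z^*,\mu^*)
+\beta\Bigl(\norm{\Sigma_i^{1/2}w}+\norm{\Sigma_i^{1/2}w^*}-\norm{\Sigma_i^{1/2}(w+w^*)}\Bigr).
\]
The three terms on the right are nonnegative, so all of them vanish. The third
gives $w=cw^*$ with $c>0$, and the first two then give $b=cb^*$. Thus
$c=h(z)\geq1$, while $cL=\norm{w}\leq L$. Hence $c=1$, a contradiction.

\medskip\noindent
\emph{2. The mean $\mu_i^*$ is the unique maximizer of $s_i(w^*)^T\nu$ over
$\nu\in V_i$.}
Step 2 gives $s_i(w^{(k-1)})^T(\nu-\mu_i^{(k)})\leq0$ for every $\nu\in V_i$.
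Pass to the limit, and note that $w'=w^*$ by part 1. The maximizer is unique
because $w^*\neq0$.

\medskip\noindent
\emph{3. There is no feasible descent direction.}
Consider the points
$(z_\varepsilon,\mu_\varepsilon)=(z^*+\varepsilon d,\mu^*+\varepsilon e)$, where
$e=(e_1,e_2)$ and $\varepsilon>0$. We may assume that one of them is feasible. By
part 2, each $i$ then has either $e_i=0$ or $s_i(w^*)^Te_i<0$. In both cases
$s_iw_\varepsilon^Te_i\leq0$ for all small $\varepsilon$. Whenever such a point
is feasible,
\[
g_i(z_\varepsilon,\mu^*)=g_i(z_\varepsilon,\mu_\varepsilon)-\varepsilon s_iw_\varepsilon^Te_i\geq0,
\qquad i=1,2.
\]
Therefore $z_\varepsilon\in U(\mu^*)$, and $\norm{w_\varepsilon}\geq L$ by part 1.
\end{proof}

Part 3 depends on $z^*$ only through $w^*$. The conclusion thus also holds when
$\mu^*$ is paired with any solution of Step 1 at $\mu^*$, which is how ED restate
the theorem in their appendix.

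We close with a supplement that the theorem does not use. It recovers ED's KKT
claim under Slater's condition, combining the multipliers as they do.

\begin{prop}\label{prop-kkt}
In Theorem \ref{thm-iter}, suppose also that $\varphi>0$ and that some
$z\in U(\mu^*)$ has $g_i(z,\mu^*)>0$ for $i=1,2$. Then $(z^*,\mu^*)$ is a KKT
point of \eqref{eq-prog}, with $h\geq1$ written as $m$ linear constraints.
\end{prop}
\begin{proof}
A solution of a convex program with a strictly feasible point admits Lagrange
multipliers (Rockafellar, 1970, Section 28). By part 1, $z^*$ minimizes
$\norm{w}$ over $U(\mu^*)$, where $2z$ is strictly feasible. This gives the KKT
conditions in the variable $z$, with a multiplier $\lambda_i\geq0$ for $g_i$. By
part 2, $\mu_i^*$ maximizes $g_i(z^*,\cdot)$ over $V_i$, where $t_i$ is strictly
feasible; let $\eta_i\geq0$ be the multiplier. Assigning $\lambda_i\eta_i$ to the
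constraint $\mu_i\in V_i$ gives the KKT conditions in the variable $\mu_i$.
\end{proof}

\section{Generalization of the Constrained Classifier}\label{app-gen}

\begin{thmb}
Let $1/\sqrt2\leq\alpha\leq1$, and suppose that \eqref{eq-hyp} holds for some $i$
with $t_i\neq0$. Then every set $S$ that is $\gamma$-shattered by $F$ satisfies
$|S|\leq4R^2\alpha^2(1-\alpha^2)/\gamma^2$.
\end{thmb}
\begin{proof}
Put $t=s_it_i$, $v=t/\norm{t}$, and $\kappa=2\alpha^2-1\geq0$. Let $w$ be a
weight vector of $F$, let $\mu_i$ be a mean that admits it in \eqref{eq-class},
and put $\nu=s_i\mu_i$. By \eqref{eq-hyp}, we have $w^T\nu\geq\alpha\norm{\nu}$
and $\norm{t-\nu}^2\leq(1-\alpha^2)\norm{t}^2$. The latter shows that $\nu\neq0$
and that
\[
2t^T\nu\geq\norm{\nu}^2+\alpha^2\norm{t}^2\geq2\alpha\norm{\nu}\norm{t}.
\]
Hence $(w+v)^T\nu\geq2\alpha\norm{\nu}$, so $\norm{w+v}\geq2\alpha$. Squaring
gives $w^Tv\geq\kappa$, and therefore
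\begin{equation}\label{eq-ball}
\norm{w-\kappa v}^2=1-2\kappa\,w^Tv+\kappa^2\leq1-\kappa^2 .
\end{equation}

Now let $S=\{x^1,\dots,x^N\}$ be $\gamma$-shattered by weight vectors $w_\sigma$,
and put $X_\sigma=\sum_j\sigma_jx^j$. Summing the shattering inequalities gives
$N\gamma\leq w_\sigma^TX_\sigma-\sum_j\sigma_ja_j$. For uniformly random
$\sigma$, both $X_\sigma$ and $\sum_j\sigma_ja_j$ have mean zero, and
$\mathbb{E}\norm{X_\sigma}^2=\sum_j\norm{x^j}^2\leq NR^2$. By \eqref{eq-ball} and
the Cauchy--Schwarz inequality,
\[
N\gamma\leq\mathbb{E}\bigl[(w_\sigma-\kappa v)^TX_\sigma\bigr]
\leq\sqrt{1-\kappa^2}\;R\sqrt N .
\]
Since $1-\kappa^2=4\alpha^2(1-\alpha^2)$, this is the stated bound.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Bartlett, P., \& Shawe-Taylor, J. (1999). Generalization performance of
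support vector machines and other pattern classifiers. In \emph{Advances in
Kernel Methods: Support Vector Learning}, pp.~43--54. MIT Press.
\item Beck, A., Ben-Tal, A., \& Tetruashvili, L. (2010). A sequential parametric
convex approximation method with applications to nonconvex truss topology design
problems. \emph{Journal of Global Optimization}, 47, 29--51.
\item Epshteyn, A., \& DeJong, G. (2005). Rotational prior knowledge for SVMs. In
\emph{Proceedings of the European Conference on Machine Learning}.
\item Epshteyn, A., \& DeJong, G. (2006). Generative prior knowledge for
discriminative classification. \emph{Journal of Artificial Intelligence
Research}, 27, 25--53. arXiv:1109.6033.
\item Gurvits, L. (1997). A note on a scale-sensitive dimension of linear bounded
functionals in Banach spaces. In \emph{Proceedings of Algorithmic Learning Theory}.
\item Lu, Z. (2012). Sequential convex programming methods for a class of
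structured nonlinear programming. arXiv:1210.3039 (revised 2022).
\item Mendelson, S., \& Schechtman, G. (2004). The shattering dimension of sets
of linear functionals. \emph{Annals of Probability}, 32(3A), 1746--1770.
\item Pang, J.-S., Razaviyayn, M., \& Alvarado, A. (2017). Computing B-stationary
points of nonsmooth DC programs. \emph{Mathematics of Operations Research}, 42,
95--118.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Sriperumbudur, B. K., \& Lanckriet, G. R. G. (2009). On the convergence of
the concave-convex procedure. In \emph{Advances in Neural Information Processing
Systems 22}.
\item Tulabandhula, T., \& Rudin, C. (2014). Generalization bounds for learning
with linear, polygonal, quadratic and conic side knowledge. arXiv:1405.7764.
\item Yuille, A. L., \& Rangarajan, A. (2003). The concave-convex procedure.
\emph{Neural Computation}, 15, 915--936.
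\item Zangwill, W. I. (1969). \emph{Nonlinear Programming: A Unified Approach}.
Prentice-Hall.
\end{list}

\end{document}
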